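# An SSLE Algorithm for Linear Complementarity Constraints That Converges Superlinearly under an Error Bound on the Active Face

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sequential systems of linear equations (SSLE) algorithm for mathematical programs with linear complementarity constraints. It starts from a feasible point, solves at most two linear systems per iteration, and needs only function values and gradients. For a $C^1$ objective and arbitrary constraint data, it stops at a B-stationary point or has only B-stationary accumulation points. Suppose that, near one accumulation point, the restriction of the objective to the active face is $C^2$ and its gradient provides a Lipschitz error bound, as happens when the reduced Hessian is nonsingular. Then the whole sequence converges Q-superlinearly. We need no constraint qualification, no strict complementarity at either level, and no growth condition in directions that leave the face. For $C^2$ objectives the error bound cannot be weakened to a Hölder bound, for any deterministic method that uses boundedly many evaluations of the objective and its first two derivatives per iteration.

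*Mathematics Subject Classification:* 90C33, 90C30, 65K05.

*Keywords and phrases:* linear complementarity constraints, sequential systems of linear equations, B-stationarity, error bound, superlinear convergence.

## 1. Introduction

Optimization problems with an equilibrium among their constraints (MPECs) arise in bilevel programming, mechanics and economics; see [18]. We study the mathematical program with linear complementarity constraints

$$
\min\ f(x,y)\quad\text{s.t.}\quad Ax\le b,\quad w=Nx+My+q,\quad 0\le w\perp y\ge 0, \tag{1.1}
$$

with $f:\mathbb R^{n+m}\to\mathbb R$, $A\in\mathbb R^{p\times n}$, $N\in\mathbb R^{m\times n}$ and $M\in\mathbb R^{m\times m}$.

SSLE methods compute their steps from linear systems alone. Li and Jian [17] gave such a method for (1.1). Zhang, Zhu and Fang [25] proposed another, which solves three systems per iteration and returns an exact stationary point if it stops. Their global theorem assumes that $M$ is a P-matrix, that the active rows of $A$ are independent, that the Hessian approximations are bounded and uniformly positive definite, and that $(y_i^*,w_i^*)\ne(0,0)$ for all $i$ at every accumulation point. Their superlinear theorem adds a strong second order sufficient condition, a condition on the smoothing parameter, and a hypothesis H 4.2 that is invoked but not stated.

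Other methods avoid lower level nondegeneracy. B-stationary points are obtained by Fukushima and Tseng [6] under a uniform linear independence condition (LICQ), in [14, 20] through linear programs with complementarity constraints, and in [21] through projections onto the nonconvex feasible set. For quadratic objectives, Hu, Liu, Zeng and Zhang [10] obtain them almost surely from linear programs on random branches.

The fast local rates known to us all use information in directions that leave the active face. Izmailov and Solodov [12] assume MPEC-LICQ and second order sufficiency. Harder, Mehlitz and Wachsmuth [9] and Nurkanović [19] use a constraint qualification and a second order condition on a cone containing the critical directions. The local method of Guo, Lin and Ye [8] needs an error bound for a whole stationarity system. Related problem classes show the same pattern. Lee and Wright [15] assume a Hölder error bound for the whole problem, and Zhou and Dai [27] combine a nonsingular reduced Hessian with strict complementarity.

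We show that this information is unnecessary. Given a feasible starting point, our algorithm has the following properties for arbitrary $A,b,N,M,q$.

1. If $f\in C^1$, it stops at a B-stationary point or all its accumulation points are B-stationary (Theorem 3.1).
2. Fix all constraints active at one accumulation point as equalities. If $f$, restricted to this affine space, is locally $C^2$ and satisfies the error bound (4.1), then the active set is identified and the whole sequence converges Q-superlinearly (Theorem 4.1). This is the main result. It applies to problems on which every Hölder error bound for the full stationarity system fails (Example 4.1).
3. For $C^2$ objectives, the exponent in (4.1) cannot be lowered for any deterministic method with boundedly many evaluations of $f,\nabla f,\nabla^2f$ per iteration (Proposition 4.1).

Condition (4.1) follows from the second order condition of [25] and from ordinary second order sufficiency. At a nonisolated minimizer it need not follow from quadratic growth. A variant with restarts covers quadratic growth at a global minimizer for $f\in C^2$ (Theorem 4.2). The convergence results are asymptotic and assume exact arithmetic. We do not bound the number of iterations that precede the fast phase.

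Several ingredients are borrowed. Searching along extreme directions appears in [16, 26]. Friedlander and Martínez [5] leave a face of a box only when this gains more than the face can offer, and our test (2.6) is in that spirit. The Newton step uses column pivoting [3], subset selection [11] and cyclic difference updates [22]. The new element is the way the active face is found and retained without an identification function such as that of [4], which would need an error bound for the whole problem.

## 2. Preliminaries and Algorithm

We eliminate $w$ and write $s=(x,y)\in\mathbb R^d$, $d=n+m$. Since $w$ is affine in $s$, superlinear and quadratic rates for $s$ carry over to $(x,y,w)$. Norms are Euclidean.

Let $\ell=p+2m$. Let $c_1,\dots,c_\ell$ be the components of $b-Ax$, $y$ and $Nx+My+q$, in this order, scaled by positive factors so that their gradients $a_i$ satisfy $\|a_i\|\le1$. The sets $\{p+i,\,p+m+i\}$, $1\le i\le m$, are called *pairs*. For $I\subseteq\{1,\dots,\ell\}$ put

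$$
\begin{aligned}
I(s)&=\{i: c_i(s)=0\},\\
X&=\{s: c_i(s)\ge0\ \text{for all } i,\ \ I(s)\text{ meets every pair}\},\\
E_I&=\{s:c_i(s)=0,\ i\in I\},\qquad L_I=\{e:a_i^Te=0,\ i\in I\},\\
\rho(s,I)&=\min\{1;\ c_i(s),\ i\notin I\},\qquad g_I(s)=Z_I^T\nabla f(s).
\end{aligned}
$$

Here $Z_I$ is a fixed matrix whose columns form an orthonormal basis of $L_I$, and $g_I=0$ if $L_I=\{0\}$. The set $X$ is the feasible set of (1.1).

There are two standing assumptions.

**H 2.1.** A point $s^0\in X$ is given.

**H 2.2.** $f$ is continuously differentiable.

Under the assumptions of [25], where $X\neq\emptyset$ and $M$ is a P-matrix, H 2.1 costs only finitely many pivots. One finds $x^0$ with $Ax^0\le b$ by the simplex method with an anticycling rule, and then finds $y^0$ by Murty's least-index method [13]. The P-property is used nowhere else.

For $s\in X$ and $I=I(s)$, define

$$
T_I=\{e:\ a_i^Te\ge0\ (i\in I),\ \ \{i\in I:a_i^Te=0\}\text{ meets every pair}\}.
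$$

If $e\in T_I$ is a unit vector, then $s+\tau e\in X$ for $0\le\tau\le\rho(s,I)$. Conversely, $s'-s\in T_I$ for all $s'\in X$ near $s$. So $T_I$ is the tangent cone of $X$ at $s$. The point $s$ is *B-stationary* if $\nabla f(s)^Te\ge0$ for all $e\in T_I$.

Let $\nu$ be the rank of $\{a_i:i\in I\}$. If $K\subseteq I$ indexes $\nu-1$ independent vectors, the solutions of

$$
a_i^Te=0\quad(i\in K),\qquad Z_I^Te=0 \tag{2.1}
$$

form a line. Let $D_I$ be the finite set of unit vectors in $T_I$ that lie on one of these lines, with $D_I=\emptyset$ if $\nu=0$.

**Proposition 2.1.** *A point $s\in X$ with $I=I(s)$ is B-stationary if and only if $g_I(s)=0$ and $\nabla f(s)^Te\ge0$ for all $e\in D_I$.*

**Proof.** Necessity holds because $T_I$ contains $L_I$ and $D_I$. For sufficiency let $e\in T_I$. Since $g_I(s)=0$, we may subtract the component of $e$ in $L_I$. Then $e$ lies in the pointed cone $\{e'\in L_I^\perp:a_i^Te'\ge0,\ i\in I\}$, so it is a sum of positive multiples of unit extreme directions of this cone. Each such direction solves a system (2.1). If $i\in I$ and $a_i^Te=0$, the same equation holds for every summand. Hence these directions lie in $T_I$, and so in $D_I$. ∎

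The algorithm keeps a *record* $u$: a point of least objective value among the feasible points at which $f$ has been evaluated. The record is updated at every such evaluation. Two procedures are used.

**Search at $v\in X$.** Let $I=I(v)$. Go through the directions $e\in D_I$ and, if $g_I(v)\ne0$, the direction $e=-Z_Ig_I(v)/\|g_I(v)\|$. For each one with $\nabla f(v)^Te<0$, find the first $\tau\in\{1,\frac12,\frac14,\dots\}$ such that

$$
v+\tau e\in X,\qquad f(v+\tau e)\le f(v)+\tfrac12\tau\nabla f(v)^Te. \tag{2.2}
$$

If there was no descent direction and $f(v)\le f(u)$, stop the whole algorithm with output $v$.

A search consists of finitely many *operations*. An operation is the treatment of one set $K$, the test of one step size, or the final stopping test.

**Newton run from $v^0\in E_I$ with parameter $\varepsilon\in(0,1]$.** Write $Z=Z_I$, and let $z_1,\dots,z_r$ be its columns. For $J\subseteq\{1,\dots,r\}$, the notation $B[J]$ means the columns of a matrix $B$ with indices in $J$. Start with $J=\emptyset$; this set is carried from step to step. Step $i=0,1,\dots$ is as follows, with $g^i=g_I(v^i)$.

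**R1.** Form an $r\times r$ matrix $B_i$ by one of two rules, chosen once for the whole algorithm.

- Rule (D). With $h=2^{-i}\varepsilon$, a new column $\lambda$ is $(g_I(v^i+hz_\lambda)-g^i)/h$. For $i=0$ compute all columns. For $i\ge1$ recompute only column $\lambda\equiv i\pmod r$ and keep the others.
- Rule (E), available if $f\in C^2$. Set $B_i=Z^T\nabla^2f(v^i)Z$.

**R2.** While $\operatorname{dist}(g^i,\operatorname{range}B_i[J])>\|g^i\|/8$, add to $J$ an index $\lambda\notin J$ whose column of $B_i$ is farthest from $\operatorname{range}B_i[J]$. If no index is left to add, the run *fails*.

**R3.** If $\det(B_i[J]^TB_i[J])<\varepsilon$, the run fails. Otherwise solve

$$
B_i[J]^TB_i[J]\,\xi=-B_i[J]^Tg^i \tag{2.3}
$$

and put $v^{i+1}=v^i+Z[J]\xi$. For $J=\emptyset$, the determinant is $1$ and $v^{i+1}=v^i$. This includes the case $r=0$.

**R4.** Accept $v^{i+1}$ if

$$
\|\xi\|\le\|g^i\|^{1/2},\qquad\|g_I(v^{i+1})\|\le\tfrac14\|g^i\|. \tag{2.4}
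$$

Otherwise discard it, and the run fails.

By (2.4), any chain of accepted steps satisfies

$$
\|g^{i'}\|\le4^{i-i'}\|g^i\|,\qquad \|v^{i'}-v^i\|\le2\|g^i\|^{1/2}\qquad(i\le i'). \tag{2.5}
$$

Besides the iterate $s$ and the record $u$, the algorithm keeps an *anchor* $\hat s$, from which working sets are chosen.

**Algorithm A.**

**Step 0** (Initialization). Set $s=u=s^0$ and $j=1$.

**Step 1** (New cycle). Set $\varepsilon=1/j$, $t=0$ and $s=\hat s=u$.

**Step 2** (Working set). Let $I$ consist of $t$ indices with the smallest values $c_i(\hat s)$, and put $\rho=\rho(\hat s,I)$. If $\rho\le0$, or $I$ misses a pair, or $E_I=\emptyset$, go to Step 6. Compute the projection $v$ of $\hat s$ onto $E_I$. If $\|v-\hat s\|>\rho/4$, go to Step 6.

**Step 3** (Search). Carry out a search at $v$. If $8\|g_I(v)\|^{1/2}>\rho$, go to Step 6.

**Step 4** (Approach). Follow a Newton run from $v$ to its first point $v'$ with $\|g_I(v')\|\le\varepsilon$, possibly $v'=v$. If the run fails earlier, go to Step 6.

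**Step 5** (Fast phase). Start a new Newton run from $v^0=v'$, and start a search at $v^0$. For $i=0,1,\dots$ do the following.

5-1. Leave the loop if

$$
f(v^i)-\|g_I(v^i)\|>f(u). \tag{2.6}
$$

Otherwise set $s=\hat s=v^i$.

5-2. If no search is in progress, start one at $v^i$. Perform one operation of the search in progress.

5-3. Perform step $i$ of the run. If the run fails, leave the loop.

On leaving the loop, finish any search in progress.

**Step 6.** If $t<\ell$, increase $t$ by one and go to Step 2. Otherwise increase $j$ by one and go to Step 1.

**Algorithm B** is the following variant. Fix a sequence $\{\omega^i\}$ that is dense in $\mathbb R^d$. For even $j$, Step 1 leaves $s$ unchanged and sets $\hat s=\omega^{j/2}$. Unless one of them is named, "the algorithm" means either A or B.

**Remark.** (i) The execution of Steps 2–6 for given $j,t$ is *stage $t$ of cycle $j$*. An *iteration* is one pass through the loop of Step 5. Outside that loop, each execution of Step 2, each search operation and each Newton step also counts as an iteration. We write $s^k$ for the value of $s$ after $k$ iterations, so many iterations leave $s^k$ unchanged.

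(ii) Each iteration uses at most two linear systems and a bounded number of evaluations. R2 and R3 together amount to one QR factorization with column pivoting. Under rule (D), each Newton step after the first of a run needs at most two new gradients.

(iii) A search treats $\binom{|I|}{\nu-1}\le\ell^{|I|-\nu+1}$ sets $K$. This number is $|I|$ when the active gradients are independent, but it can be exponential in general. The difficulty is inherent, since testing B-stationarity is coNP-hard even when $M$ is the identity. Given a graph, impose $|x_i|\le x_0$ for each vertex and $y_{ij}^\pm=\max\{0,\pm(x_i-x_j)\}$ for each edge. Take $f=2\kappa x_0-\sum(y_{ij}^++y_{ij}^-)$. Then the origin is B-stationary exactly when no cut has more than $\kappa$ edges.

The next lemma shows that the algorithm is well defined.

**Lemma 2.1.** (i) *Consider a stage that reaches Step 3. The point $v$, all accepted points of its runs, and their limit if there is one, are feasible and have active set exactly $I$. They lie within $\rho/2$ of the anchor with which the stage began.*

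(ii) *Every $s^k$ is feasible, and $f(s^k)\le f(s^0)+1$.*

(iii) *Either the algorithm stops at a B-stationary point, or one loop of Step 5 is infinite, or infinitely many cycles are completed.*

**Proof.** The two runs form one chain of accepted steps. By (2.5) and Step 3, their points lie within $\rho/4$ of $v$, hence within $\rho/2$ of the initial anchor. They belong to $E_I$ and satisfy $c_i\ge\rho/2>0$ for $i\notin I$. As $I$ meets every pair, (i) follows.

Whenever $s$ is assigned in cycle $j$, it is feasible and

$$
f(u)\le f(s)\le f(u)+1/j. \tag{2.7}
$$

This gives (ii). Searches are finite, Step 4 is finite by (2.5), and an output is B-stationary by Proposition 2.1. This gives (iii). ∎

## 3. Global Convergence of the Algorithm

This section uses only H 2.1 and H 2.2. In the lemmas the algorithm is assumed not to stop, and $f_\infty\in[-\infty,\infty)$ denotes the limit of the nonincreasing record values $f(u)$.

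**Lemma 3.1.** *Let $s^*\in X$ and $f(s^*)\le f_\infty$. If searches are completed at points of $E_{I(s^*)}$ arbitrarily close to $s^*$, then $s^*$ is B-stationary.*

**Proof.** Suppose not, and let $I=I(s^*)$. Points $v\in E_I$ near $s^*$ have $I(v)=I$. By Proposition 2.1 and continuity, there is $\alpha>0$ such that the search at any such $v$ includes a unit direction $e\in T_I$ with $\nabla f(v)^Te\le-\alpha$.

Choose $0<\tau_0\le\rho(s^*,I)/2$ so that any two values of $\nabla f$ on the ball of radius $2\tau_0$ about $s^*$ differ by at most $\alpha/2$. If also $\|v-s^*\|\le\tau_0$, then every $\tau\le\tau_0$ satisfies (2.2). The accepted step size is therefore at least $\tau_0/2$, and

$$
f_\infty\le f(v)-\alpha\tau_0/4 .
$$

Letting $v\to s^*$ contradicts $f(s^*)\le f_\infty$. ∎

**Lemma 3.2.** *If a loop of Step 5 is infinite, then $s^k$ converges to a B-stationary point $s^*$ with $f(s^*)=f_\infty$, and $I(s^k)=I(s^*)$ for all large $k$.*

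**Proof.** The tail of $\{s^k\}$ is $\{v^i\}$. By (2.5), $v^i$ converges to some $s^*$ and $g_I(v^i)\to0$. Lemma 2.1 gives $I(v^i)=I(s^*)=I$. Since (2.6) never holds, $f(s^*)=f_\infty$. Searches are completed at infinitely many $v^i$, so Lemma 3.1 applies. ∎

We turn to the case of infinitely many cycles. For $s^*\in X$ write $I^*=I(s^*)$, $t^*=|I^*|$ and $\rho^*=\rho(s^*,I^*)>0$. We say that a cycle makes a *$\delta$-visit* to $s^*$ if it has a stage with $I=I^*$ in which

(a) Step 3 is reached with $\|v-s^*\|\le\delta$ and $\rho\ge\rho^*/2$, or

(b) Step 5 is reached with $\|v^0-s^*\|\le\delta$.

The following lemma replaces an identification function. Its point is that a working set which is too small cannot carry the anchor far away.

**Lemma 3.3.** *Let $s^*\in X$ and $0<\delta\le\rho^*/8$. If a stage $t\le t^*$ of a completed cycle begins with $\|\hat s-s^*\|\le(2/3)^\ell\delta$, then the cycle makes a $\delta$-visit to $s^*$.*

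**Proof.** In a stage with $|I|<t^*$ there is an index $i\in I^*\setminus I$. At the start of that stage,

$$
\rho\le c_i(\hat s)\le\|\hat s-s^*\|.
$$

By Lemma 2.1(i), the stage multiplies the distance from the anchor to $s^*$ by at most $3/2$. Hence stage $t^*$ begins with $\|\hat s-s^*\|\le\delta$.

At that moment $c_i(\hat s)\le\rho^*/8$ for $i\in I^*$, and $c_i(\hat s)\ge7\rho^*/8$ for $i\notin I^*$. So $I=I^*$ and $\rho\ge\rho^*/2$. Since $s^*\in E_I$, the projection satisfies $\|v-\hat s\|\le\delta\le\rho/4$ and $\|v-s^*\|\le\delta$. Thus (a) holds. ∎

**Lemma 3.4.** *Suppose that infinitely many cycles are completed and that $s^*$ is an accumulation point of $\{s^k\}$. Then $f(s^*)=f_\infty$, and for each $\delta>0$ infinitely many cycles make a $\delta$-visit to $s^*$.*

**Proof.** The set $X$ is closed, so $s^*\in X$. The variable $s$ is assigned in every odd cycle. Hence (2.7) gives $f(s^k)\to f_\infty$, and $f(s^*)=f_\infty$.

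We may assume $\delta\le\rho^*/8$. Put $\eta=\frac12(2/3)^\ell\delta$. There are infinitely many cycles $j$ with $2/\sqrt j\le\eta$ in which $s$ is assigned a value $s'$ with $\|s'-s^*\|\le\eta$. Consider one of them.

If the assignment is made in Step 1, then stage $0$ begins with anchor $s'$, and Lemma 3.3 applies.

Otherwise it is made in Step 5 of some stage $t$, and $I=I(s')\subseteq I^*$. By (2.5), the points of that run lie within $2/\sqrt j$ of one another, hence within $2\eta\le\delta$ of $s^*$. If $I=I^*$, then (b) holds. If not, then $t+1\le t^*$, and stage $t+1$ begins with one of these points as its anchor. Lemma 3.3 applies again. ∎

**Theorem 3.1.** *Let H 2.1 and H 2.2 hold. Then the algorithm stops at a B-stationary point of (1.1), or every accumulation point of $\{s^k\}$ is B-stationary. The sequence is bounded if $\{s\in X:f(s)\le f(s^0)+1\}$ is bounded.*

**Proof.** By Lemmas 2.1 and 3.2, only the case of infinitely many cycles remains. Each $\delta$-visit to an accumulation point $s^*$ includes a completed search at a point of $E_{I^*}$ within $\delta$ of $s^*$. Lemmas 3.4 and 3.1 finish the proof. ∎

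## 4. Superlinear Convergence

Denote $S_I=\{s\in E_I:g_I(s)=0\}$. We call a point $s^*\in X$, with $I=I(s^*)$, *face regular* if $s^*\in S_I$, the restriction of $f$ to $E_I$ is $C^2$ near $s^*$, and there is $\kappa>0$ such that

$$
\operatorname{dist}(v,S_I)\le\kappa\|g_I(v)\|\qquad\text{for all }v\in E_I\text{ near }s^*. \tag{4.1}
$$

This property depends only on the values of $f$ on $E_I$. The only additional assumption of the main theorem is the following.

**H 4.1.** Some accumulation point $s^*$ of $\{s^k\}$ is face regular.

In the next two lemmas, $s^*$ is any face regular point. We identify $E_I$ isometrically with $\mathbb R^r$ through $\zeta\mapsto s^*+Z_I\zeta$. Then $g=g_I$ is the gradient of the restriction, and $H=\nabla g(s^*)$ is the reduced Hessian. Both lemmas are trivial if $r=0$. The fact that an error bound makes $S_I$ a manifold is due to Behling and Iusem [1]; see also [23]. We include the short argument.

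**Lemma 4.1.** *For all $v\in E_I$ near $s^*$,*

$$
\operatorname{dist}(g(v),\operatorname{range}H)\le\tfrac1{16}\|g(v)\|, \tag{4.2}
$$

$$
f(v)-\|g(v)\|\le f(s^*). \tag{4.3}
$$

**Proof.** Let $\bar v$ be a point of $S_I$ nearest to $v$. As $v\to s^*$, also $\bar v\to s^*$, and

$$
g(v)=H(v-\bar v)+o(\|v-\bar v\|).
$$

Together with (4.1), this proves (4.2).

Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}H$. By (4.2), the equations $Q^Tg(v)=0$ and $g(v)=0$ are equivalent near $s^*$. Since $Q^TH$ has full row rank, the implicit function theorem shows that $S_I$ is a connected $C^1$ manifold in a suitable neighborhood of $s^*$. As $g$ vanishes on it, $f$ is constant on it. Therefore

$$
f(v)-f(s^*)=f(v)-f(\bar v)\le\kappa\|g(v)\|\max_{v'\in[\bar v,v]}\|g(v')\| .
$$

The maximum tends to zero as $v\to s^*$, which proves (4.3). ∎

**Lemma 4.2.** *There are $\delta_0,\varepsilon_0>0$ such that a Newton run on $E_I$ with $\|v^0-s^*\|\le\delta_0$ and $\varepsilon\le\varepsilon_0$ never fails, and all its points satisfy (4.3).*

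**Proof.** Call $J$ *independent* if $H[J]$ has independent columns; the empty set is included. There are $\sigma\in(0,1]$ and $\eta\in(0,\sigma/16]$ such that the following hold whenever $\|B-H\|\le\eta$ and $J$ is independent.

1. $\|B[J]\xi\|\ge\sigma\|\xi\|$ for all $\xi$.
2. If $|J|<\operatorname{rank}H$, adding the index of a column of $B$ farthest from $\operatorname{range}B[J]$ gives an independent set.
3. If $|J|=\operatorname{rank}H$, the orthogonal projectors onto $\operatorname{range}B[J]$ and $\operatorname{range}H$ differ in norm by at most $1/16$.

Indeed, there are finitely many independent sets, and for each of them the projector onto $\operatorname{range}B[J]$ is continuous in $B$ near $H$. For property 2, note that at $B=H$ the largest distance is positive, while every column that would destroy independence has distance zero.

Choose $R>0$ so that (4.2), (4.3) and $\|\nabla g-H\|\le\eta/\sqrt d$ hold on the ball of radius $R$ about $s^*$ in $E_I$. Put $\varepsilon_0=\min\{R/2,\sigma^{2d}\}$. Choose $\delta_0$ so that $\|v^0-s^*\|\le\delta_0$ implies

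$$
\|g(v^0)\|\le\sigma^2,\qquad \delta_0+2\|g(v^0)\|^{1/2}\le R/2 .
$$

Suppose that the steps before step $i$ have been accepted and that $J$ is independent. By (2.5), the points $v^0,\dots,v^i$ lie within $R/2$ of $s^*$. Under either rule in R1, each column of $B_i$ is then within $\eta/\sqrt d$ of the corresponding column of $H$. Hence $\|B_i-H\|\le\eta$.

By property 2, the loop in R2 preserves independence while $|J|<\operatorname{rank}H$. If $|J|=\operatorname{rank}H$, then property 3 and (4.2) give

$$
\operatorname{dist}(g^i,\operatorname{range}B_i[J])\le\|g^i\|/8 .
$$

So R2 ends without failure and with an independent $J$.

By property 1, the determinant in R3 is at least $\sigma^{2d}\ge\varepsilon$. Since $-B_i[J]\xi$ is an orthogonal projection of $g^i$,

$$
\|\xi\|\le\|g^i\|/\sigma\le\|g^i\|^{1/2}.
$$

Summing the step lengths shows that $v^{i+1}$ also lies within $R/2$ of $s^*$. Consequently

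$$
\|g(v^{i+1})\|\le\|g^i+B_i[J]\xi\|+2\eta\|\xi\|\le\Big(\frac18+\frac{2\eta}\sigma\Big)\|g^i\|\le\frac14\|g^i\| .
$$

The step is accepted, and the induction is complete. ∎

**Lemma 4.3.** *Suppose that infinitely many cycles are completed. If $s^*$ is face regular and $f(s^*)\le f_\infty$, then for some $\delta>0$ only finitely many cycles make a $\delta$-visit to $s^*$.*

**Proof.** Choose $\delta\in(0,\delta_0)$ so that $v\in E_{I^*}$ and $\|v-s^*\|\le\delta$ imply

$$
8\|g_{I^*}(v)\|^{1/2}\le\rho^*/2,\qquad \delta+2\|g_{I^*}(v)\|^{1/2}\le\delta_0 .
$$

Suppose that a cycle $j\ge1/\varepsilon_0$ makes a $\delta$-visit. In case (a), the stage passes from Step 3 to Step 4, where the run does not fail by Lemma 4.2. By (2.5), Step 5 is then reached with $\|v^0-s^*\|\le\delta_0$. In case (b) this holds at once.

By Lemma 4.2, the run in Step 5 never fails, and

$$
f(v^i)-\|g_{I^*}(v^i)\|\le f(s^*)\le f_\infty\le f(u)\qquad\text{for all } i.
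$$

So the loop is never left. This contradicts the completion of cycle $j$. ∎

R2 asks only for a fixed reduction of the linearized residual. The rate is nevertheless superlinear, because the set $J$ can only grow.

**Lemma 4.4.** *Suppose that a loop of Step 5 is infinite, with working set $I$ and limit $s^*$, and that the restriction of $f$ to $E_I$ is $C^2$ near $s^*$. Then $s^k\ne s^*$ for large $k$, and the convergence is Q-superlinear. It is Q-quadratic if rule (E) is used and the Hessian of the restriction is Lipschitz near $s^*$. If $f$ is quadratic, no loop is infinite.*

**Proof.** If $v^i=s^*$ for some $i$, then all later steps are zero, and a search is eventually started at $s^*$. By Lemma 3.2, that search stops the algorithm. Hence $v^i\ne s^*$ for all $i$.

The set $J$ is eventually constant. All later steps lie in the range of $Z[J]$, so for large $i$ we can write

$$
v^i-s^*=Z[J]\zeta^i,\qquad\|\zeta^i\|=\|v^i-s^*\|.
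$$

Let $H$ be the reduced Hessian at $s^*$. Under both rules $B_i\to H$. The determinant test shows that $H[J]$ has full column rank. Hence the left inverses $B_i[J]^\dagger=(B_i[J]^TB_i[J])^{-1}B_i[J]^T$ are bounded. By (2.3),

$$
\zeta^{i+1}=B_i[J]^\dagger\big(B_i[J]\zeta^i-g_I(v^i)\big). \tag{4.4}
$$

Since $g_I(s^*)=0$, we have $g_I(v^i)=H[J]\zeta^i+o(\|\zeta^i\|)$. So the last factor in (4.4) is $o(\|\zeta^i\|)$. Under rule (E) with a Lipschitz Hessian, it is $O(\|\zeta^i\|^2)$. If $f$ is quadratic, it vanishes under both rules, which contradicts $v^{i+1}\ne s^*$. ∎

**Theorem 4.1.** *Let H 2.1 and H 2.2 hold. Suppose that the algorithm does not stop and that H 4.1 holds. Then $s^*$ is B-stationary, $s^k\to s^*$, $I(s^k)=I(s^*)$ for all large $k$, and*

$$
\|s^{k+1}-s^*\|=o(\|s^k-s^*\|).
$$

*If rule (E) is used and the Hessian of the restriction of $f$ to $E_{I(s^*)}$ is Lipschitz near $s^*$, then $\|s^{k+1}-s^*\|=O(\|s^k-s^*\|^2)$.*

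**Proof.** If infinitely many cycles were completed, Lemmas 3.4 and 4.3 would contradict each other. By Lemma 2.1, some loop of Step 5 is therefore infinite. By Lemma 3.2 the sequence converges, necessarily to $s^*$. The remaining assertions follow from Lemmas 3.2 and 4.4. ∎

**Corollary 4.1.** *Let H 2.1 hold, let $f\in C^2$, and let the iterates be bounded.*

(i) *If the algorithm does not stop and $Z_I^T\nabla^2f(s^*)Z_I$ is nonsingular at some accumulation point $s^*$, where $I=I(s^*)$, then the conclusions of Theorem 4.1 hold.*

(ii) *Let $f(s)=\Phi(Cs)+\pi^Ts$, where $\Phi\in C^2$ has a positive definite Hessian everywhere, and the matrix $C$ and the vector $\pi$ are arbitrary. Then the algorithm stops at, or converges Q-superlinearly to, a B-stationary point.*

(iii) *If $f$ is quadratic, convex or not, the algorithm stops at a B-stationary point.*

**Proof.** Suppose that the algorithm does not stop, and let $s^*$ be an accumulation point, with $I=I(s^*)$. Theorem 3.1 gives $g_I(s^*)=0$. In case (i), (4.1) follows from the inverse function theorem.

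In case (ii), put $G=CZ_I$. Write $v=s^*+Z_I(\zeta'+\zeta'')$ with $\zeta'\perp\ker G$ and $\zeta''\in\ker G$. Then

$$
g_I(v)=G^T\big(\nabla\Phi(Cs^*+G\zeta')-\nabla\Phi(Cs^*)\big).
$$

Thus $s^*+Z_I\zeta''\in S_I$. Local strong convexity of $\Phi$ gives $\zeta'^Tg_I(v)\ge\mu\|\zeta'\|^2$ near $s^*$, for some $\mu>0$. This proves (4.1).

In case (iii), $g_I$ is affine and has a zero on $E_I$, so (4.1) holds. The proof of Theorem 4.1 then gives an infinite loop, which Lemma 4.4 excludes. ∎

The subspace $L_I$ is contained in the subspace on which [25] requires $\nabla^2f(s^*)$ to be positive definite. It is also contained in the critical cone $\{e\in T_I:\nabla f(s^*)^Te=0\}$. So part (i) covers the second order condition of [25] and ordinary second order sufficiency. The next example lies outside both.

**Example 4.1.** Let $n=m=2$, $p=0$ and $w_i=y_i-x_1$ for $i=1,2$. Then $M$ is the identity, and $X$ is given by $y_1=y_2=\max\{0,x_1\}$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\tau)=\exp(-1/\tau^2)$ for $\tau\neq0$. Put $\chi(\tau)=\exp(\tau)-1-\tau$ and

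$$
f(x,y)=y_1-y_2+\psi(x_1)+\chi(x_2-x_1).
$$

This function is convex and $C^\infty$. On $X$ it equals $\psi(x_1)+\chi(x_2-x_1)$. So its feasible level sets are compact, and the origin is the only B-stationary point.

At the origin both pairs are degenerate, and the four active gradients have rank three. The origin is not strongly stationary, since increasing $y_2$ alone respects all four inequalities and decreases $f$.

At the feasible points $(\tau,\tau,\tau,\tau)$ with $\tau>0$, we have

$$
f=\psi(\tau),\qquad \nabla f-\nabla w_1+\nabla w_2=(\psi'(\tau),0,0,0)^T .
$$

Both quantities tend to zero faster than every power of $\tau$. Hence there is no growth condition of finite order, and no Hölder error bound for the stationarity system. Moreover, differentiation shows that $\psi'(\tau)\le\frac12\tau^3\psi''(\tau)$ for $\tau>0$. The exact SQP step on the branch $x_1\ge0$ therefore gives $x_1^+\ge x_1-x_1^3/2$ for $0<x_1<1$, which is sublinear.

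On the active face $x_1=y_1=y_2=0$, however, $f=\chi(x_2)$ and $\chi''(0)=1$. From every feasible starting point, Algorithm A therefore stops at the origin or converges to it Q-superlinearly. Under rule (E) the convergence is Q-quadratic.

At a nonisolated minimizer, quadratic growth does not imply face regularity. An example is $(x_2-x_1^2)^2$ on $x_2\ge0$, at the origin. Algorithm B covers this situation under a hypothesis on the problem alone. Its restarts are a form of global search, and we claim no efficiency for them.

**Theorem 4.2.** *Let H 2.1 hold and let $f\in C^2$. Let $X^*$ be the set of global minimizers of (1.1). Suppose that some $\bar s\in X^*$ is face regular or satisfies, for some $\mu>0$,*

$$
f(s)\ge f(\bar s)+\mu\operatorname{dist}(s,X^*)^2\qquad\text{for all }s\in X\text{ near }\bar s. \tag{4.5}
$$

*Then Algorithm B stops at, or converges Q-superlinearly to, a B-stationary point. That point need not belong to $X^*$.*

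**Proof.** We first show that (4.5) yields a face regular point $s^*\in X^*$. Let $U$ be an open neighborhood of $\bar s$ on which (4.5) holds. Choose $s^*\in X^*\cap U$ with the fewest active constraints, and put $I=I(s^*)$. Points of $X^*$ near $s^*$ have active sets contained in $I$, hence equal to $I$. So they belong to $S_I$.

A point $v\in E_I$ near $s^*$ is feasible, and a nearest point $\bar v\in X^*$ lies in $S_I$. With $e=v-\bar v\in L_I$, Taylor's formula gives, as $v\to s^*$,

$$
\mu\|e\|^2\le f(v)-f(\bar v)=\tfrac12e^T\nabla^2f(s^*)e+o(\|e\|^2),
$$

$$
\nabla f(v)^Te=e^T\nabla^2f(s^*)e+o(\|e\|^2).
$$

Hence $\|g_I(v)\|\,\|e\|\ge\nabla f(v)^Te\ge\mu\|e\|^2$ near $s^*$, which is (4.1).

In either case there is thus a face regular $s^*\in X^*$. Suppose that infinitely many cycles are completed. Then $f(s^*)\le f_\infty$. The points $\omega^i$ enter every neighborhood of $s^*$ infinitely often. By Lemma 3.3, for every $\delta>0$ infinitely many cycles make a $\delta$-visit to $s^*$. This contradicts Lemma 4.3. Lemmas 2.1, 3.2 and 4.4 now give the result. ∎

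Finally we show that the exponent in (4.1) is sharp. It suffices to take $n=1$, $m=0$ and the constraints $0\le x\le1$. The proof is an adversary argument of the kind used for bisection [24].

**Proposition 4.1.** *Let $\theta>0$. Consider a deterministic method that learns about $f$ only from the values of $f,f',f''$ at successively chosen points $x_1,x_2,\dots$. There is a convex $f\in C^2(\mathbb R)$, with unique minimizer $x^*\in(0,1)$, such that*

$$
|x-x^*|\le5|f'(x)|^{1/(1+\theta)}\quad(0\le x\le1),\qquad |x_k-x^*|\ge\tfrac12\,5^{-k}\quad(k\ge1).
$$

*In particular, if each iteration uses a bounded number of points, the iterate among them, then the iterates do not converge to $x^*$ even R-superlinearly.*

**Proof.** Put $\gamma_k=5^{-k(1+\theta)}$. We construct nested closed intervals $\Delta_k$ of length $5^{-k}$ and define $f$ outside their interiors. We maintain the following property: at the two ends of $\Delta_k$, the values of $f$ agree, $f''=0$, and $f'$ equals $-\gamma_k$ on the left and $\gamma_k$ on the right. Begin with $\Delta_0=[0,1]$, $f(x)=-x$ for $x\le0$, and $f(x)=x-1$ for $x\ge1$.

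When $x_{k+1}$ is chosen, let $\Delta_{k+1}$ be the second or the fourth fifth of $\Delta_k$, whichever is farther from $x_{k+1}$. Its distance from $x_{k+1}$ is at least $\frac12 5^{-k-1}$. The set $\Delta_k\setminus\Delta_{k+1}$ consists of two gaps, one three times as long as the other.

On each gap, define $f'$ as a nondecreasing $C^1$ function with the required end values and with zero derivative at both ends. Arrange that the mean of $|f'|$ is $3\gamma_k/4$ on the short gap and $\gamma_k/4$ on the long gap. This is possible because both numbers lie strictly between $\gamma_{k+1}$ and $\gamma_k$. The two integrals of $f'$ cancel, so the property is preserved. The values at $x_{k+1}$ are now determined and are given to the method.

We use scaled and reflected copies of the same two profiles for all $k$. Then, on $\Delta_k\setminus\Delta_{k+1}$,

$$
\gamma_{k+1}\le|f'|\le\gamma_k,\qquad0\le f''\le C_0\,5^{-k\theta},
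$$

with $C_0$ independent of $k$. Let $x^*$ be the common point of the intervals. The one-sided limits of $f$ at $x^*$ agree, and $f'$ and $f''$ tend to zero there. So $f$ extends to a convex $C^2$ function with unique minimizer $x^*$.

On $\Delta_k\setminus\Delta_{k+1}$ we have $|x-x^*|\le5^{-k}=5\gamma_{k+1}^{1/(1+\theta)}$, which gives the first inequality. The second holds because $x^*\in\Delta_k$ for every $k$. ∎

For the anticycling rule mentioned in Section 2 see [2], and for the pivoted QR factorization see also [7].

## References

[1] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013), 155–165.

[2] R. G. Bland, New finite pivoting rules for the simplex method, Math. Oper. Res. 2 (1977), 103–107.

[3] P. Businger and G. H. Golub, Linear least squares solutions by Householder transformations, Numer. Math. 7 (1965), 269–276.

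[4] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998), 14–32.

[5] A. Friedlander and J. M. Martínez, On the maximization of a concave quadratic function with box constraints, SIAM J. Optim. 4 (1994), 177–192.

[6] M. Fukushima and P. Tseng, An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints, SIAM J. Optim. 12 (2002), 724–739.

[7] G. H. Golub and C. F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, 2013.

[8] L. Guo, G.-H. Lin and J. J. Ye, Solving mathematical programs with equilibrium constraints, J. Optim. Theory Appl. 166 (2015), 234–256.

[9] F. Harder, P. Mehlitz and G. Wachsmuth, Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method, arXiv:2002.10124.

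[10] Z. Hu, X. Liu, S. Zeng and J. Zhang, Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888.

[11] I. C. F. Ipsen, C. T. Kelley and S. R. Pope, Rank-deficient nonlinear least squares problems and subset selection, SIAM J. Numer. Anal. 49 (2011), 1244–1266.

[12] A. F. Izmailov and M. V. Solodov, An active-set Newton method for mathematical programs with complementarity constraints, SIAM J. Optim. 19 (2008), 1003–1027.

[13] K. G. Murty, Note on a Bard-type scheme for solving the complementarity problem, Opsearch 11 (1974), 123–130.

[14] C. Kirches, J. Larson, S. Leyffer and P. Manns, Sequential linearization method for bound-constrained mathematical programs with complementarity constraints, arXiv:2009.14047.

[15] C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.

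[16] R. M. Lewis and V. Torczon, Pattern search methods for linearly constrained minimization, SIAM J. Optim. 10 (2000), 917–941.

[17] J.-L. Li and J.-B. Jian, A superlinearly convergent SSLE algorithm for optimization problems with linear complementarity constraints, J. Global Optim. 33 (2005), 477–510.

[18] Z.-Q. Luo, J.-S. Pang and D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

[19] A. Nurkanović, Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192.

[20] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[21] G. Olikier and I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points, SIAM J. Optim. 35 (2025).

[22] E. Polak, A globally converging secant method with applications to boundary value problems, SIAM J. Numer. Anal. 11 (1974), 529–537.

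[23] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, Math. Program. (2025).

[24] K. Sikorski, Bisection is optimal, Numer. Math. 40 (1982), 111–117.

[25] C. Zhang, Z. Zhu and M. Fang, A superlinearly convergent SSLE algorithm for optimization problems with linear complementarity constraints, Scientific Advances Publishers, 2010.

[26] J. Z. Zhang and G. S. Liu, A new extreme point algorithm and its application in PSQP algorithms for solving mathematical programs with linear complementarity constraints, J. Global Optim. 19 (2001), 345–361.

[27] Y. Zhou and W. Dai, Joint structure identification and Newton acceleration via proximal line search for nonconvex optimization, arXiv:2609.18021.
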